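# Sharp limits on the conditional coverage of dynamic prediction bounds in Gaussian mixed models

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal methods for dynamic prediction cover the event time on average over the subjects at risk at a landmark. We determine how close coverage can be brought to its nominal level conditionally on a subject's longitudinal history. We assume that, in the landmark risk set, $q$ markers measured on a common visit schedule follow a Gaussian linear mixed model with reliability at most $\kappa<1$, and that there are no baseline covariates. The event time is bounded and continuous, and depends on the history only through the random effects, in an arbitrary way. Censoring is independent and satisfies positivity.

Suppose that the sample size obeys $q^{k-1}\ll n\ll q^k$ for a fixed integer $k$. For an interval endpoint with marginal error $\alpha$, and for every continuous convex loss of its conditional error, the asymptotic minimax risk is the expected loss of
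$$\Phi\left(\frac{\Phi^{-1}(\alpha)+\kappa^{k/2}\xi}{\sqrt{1-\kappa^k}}\right),\qquad \xi\sim\mathcal N(0,1).$$
This value is attained by an algorithm that does not know the mixed-model parameters, but is not computationally practical. In this model, uniform asymptotic conditional coverage is possible if and only if $q=n^{o(1)}$. As $q\to\infty$, endpoints based on Penalized Regression Calibration cannot improve on the value for $k=2$, however large the sample.

**Keywords:** conditional coverage; dynamic prediction; linear mixed models; minimax lower bound; noise stability; survival analysis.

## 1 Introduction

A dynamic prediction interval (PI) is reported to a subject whose longitudinal history is known. Its guarantee, however, is usually an average over all the histories in the risk set. A bound with 90% average coverage may be almost always right for some histories and often wrong for others.

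Conformal prediction for censored outcomes was developed by Candès et al. (2023) and Qin et al. (2025), among others. Wang et al. (2026) and Carvisiglia et al. (2026) extended it to longitudinal covariates. The latter authors use Penalized Regression Calibration (PRC; Signorelli et al., 2021), which summarizes numerous markers by linear mixed models (LMMs) and enters the predicted random effects in a Cox model. They prove that the calibrated PIs have asymptotically nominal marginal coverage in the landmark population, even if the Cox model is wrong. We ask how far this guarantee can be strengthened towards coverage given the history, still without a survival model.

With no assumptions, informative conditional coverage is impossible (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021). Coverage over a prescribed class of subgroups or weight functions is possible (Jung et al., 2023; Gibbs et al., 2025), at rates governed by the dimension of the class (Areces et al., 2024; Duchi, 2025). Neither line of work settles the question for LMMs. Measurement error makes the law of the event time vary smoothly with the history, even if it varies roughly with the random effects, so the impossibility theorems do not apply. Guarantees over a prescribed class, in turn, do not measure the error that the class cannot detect.

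In this paper we find that error exactly, for each endpoint of a PI, when the sample size lies between consecutive powers of the number of markers. We assume a Gaussian LMM on a common schedule, a bounded continuous event time linked to the history only through the random effects, and independent censoring with positivity.

There are two main contributions. The first is a lower bound for all methods, which holds even if the random effects and event times of the training subjects are revealed. The second is a calibration algorithm that attains the bound for all continuous convex losses at once. The limit changes in steps as $n$ passes $q,q^2,q^3,\ldots$. Related steps are known for kernel regression (Ghorbani et al., 2021) and for minimax estimation over kernel ellipsoids (Lu et al., 2024). Here the unknown function is an arbitrary conditional probability, and the sharp value is determined by Gaussian isoperimetry.

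The upper bound builds on three existing ideas. One is the noise stability inequality of Borell (1985). Another is the decomposition of Gaussian polynomials into nearly Gaussian pieces, due to De and Servedio (2014) and applied to noise stability by De et al. (2017). We prove the version we need with ultraproducts, in the spirit of Erman et al. (2019). The third is the refinement argument of multicalibration (Hébert-Johnson et al., 2018; Jung et al., 2023), used in the strong form of Alon et al. (2000).

Section 2 describes the model and the algorithm. Section 3 gives the main results, Section 4 treats PRC, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Methods

### 2.1 Problem setup and data structure

Fix a landmark $\ell$ and a finite horizon $\tau>\ell$. All distributions are conditional on being under observation and event-free at $\ell$, and $n$ is the size of the landmark risk set. Subject $i$ has event time $T_i$ and censoring time $C_i$. We observe
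$$T_i^*=\min(T_i,C_i),\qquad \delta_i=\mathbb 1\{T_i\le C_i\},$$
and a history $Y_i\in\mathbb R^d$, $d=mq$, consisting of $q$ markers at $m$ common visit times up to $\ell$. The number $m$ is fixed, while $q$ may grow with $n$.

Subjects are independent and identically distributed. We write $\mathcal D$ for their data together with any auxiliary randomization, and $(T,Y)$ for a new subject.

### 2.2 Longitudinal model and assumptions

The measurements of marker $s$ follow the LMM
$$Y_{(s)}=M_s\beta_s+N_su_s+\varepsilon_s,\qquad s=1,\ldots,q,\tag{1}$$
with fixed design matrices $M_s$ and $N_s$. The random effects $u=(u_1,\ldots,u_q)$ and the errors $\varepsilon=(\varepsilon_1,\ldots,\varepsilon_q)$ are independent centred Gaussian vectors, and $\varepsilon$ has nonsingular covariance. Different markers may be correlated.

The *reliability* of the history is the largest squared canonical correlation between $u$ and $Y$. Equivalently, it is the largest fraction of the variance of a linear combination of random effects that its best linear unbiased predictor explains. For independent markers it is the largest reliability of a single marker. A marker with a random intercept of variance $\sigma_u^2$ and independent errors of variance $\sigma^2$ has reliability $m\sigma_u^2/(m\sigma_u^2+\sigma^2)$.

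Fix $\kappa\in(0,1)$ and $g_0\in(0,1]$. Let $\mathcal P_q$ consist of all laws satisfying the following conditions.

**Assumption 1.** Model (1) holds with reliability at most $\kappa$.

**Assumption 2.** $T$ has a continuous distribution on $(\ell,\tau]$ and is independent of $Y$ given $u$.

**Assumption 3.** $C$ is independent of $(T,u,Y)$, and $G(t)=\mathrm P(C\ge t)$ satisfies $G(\tau)\ge g_0$.

Assumption 1 makes the LMM that PRC fits on the risk set correct. Assumption 2 imposes no model on the law of $T$ given $u$. The bounded horizon and Assumption 3 correspond to conditions of Carvisiglia et al. (2026).

### 2.3 Evaluation metrics

Like Carvisiglia et al. (2026), we evaluate the two endpoints of a PI separately as well as jointly. An *endpoint rule* is a measurable function $\widehat L=\widehat L(\mathcal D,Y)$. Its conditional error is
$$c=\mathrm P(T\le \widehat L\mid\mathcal D,Y).$$
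A sequence of rules is *calibrated at level $\alpha$* if $\sup_{P\in\mathcal P_q}|\mathrm E_Pc-\alpha|\to0$. A lower one-sided PI uses level $\alpha$, an upper one uses $1-\alpha$, and an equal-tailed PI uses $\alpha/2$ and $1-\alpha/2$.

For a continuous convex $\psi:[0,1]\to\mathbb R$, the worst-case risk is
$$\mathcal R_\psi(\widehat L)=\sup_{P\in\mathcal P_q}\mathrm E_P\,\psi(c).$$
Examples are $\psi(c)=(c-\alpha)^2$ and the undercoverage $\psi(c)=(c-\alpha)_+$.

Let $\Phi$ be the standard normal distribution function and $\xi\sim\mathcal N(0,1)$. For $a\in[0,1]$ and $\lambda\in(0,1)$, define
$$W_{a,\lambda}=\Phi\left(\frac{\Phi^{-1}(a)+\sqrt\lambda\,\xi}{\sqrt{1-\lambda}}\right),\qquad V_\lambda(a)=\mathrm E\,\psi(W_{a,\lambda}).$$
The variable $W_{a,\lambda}$ has mean $a$. Its law is known in credit risk as the Vasicek (2002) distribution.

### 2.4 Calibration algorithm

Fix an integer $k\ge1$. An *$M$-partition* is a partition of $\mathbb R^d$ generated by at most $M$ sets $\{p>0\}$, where each $p$ is a polynomial of degree less than $k$. Let $\mathcal L_M$ be the set of functions $L:\mathbb R^d\to[\ell,\tau]$ that are constant on the cells of some $M$-partition. These classes are invariant under invertible affine maps, which is why the LMM parameters need not be estimated.

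The algorithm searches for an endpoint that remains calibrated on partitions much more complex than its own. It uses an integer $M^*$ and a function $b$, which are defined in Section S4 and depend only on $k$, $\kappa$ and a tolerance $\eta$.

**Algorithm 1.**

*Inputs:* landmark data; level $\alpha$; $k$, $\kappa$, $g_0$, $\tau$; tolerance $\eta$.

*Step 1.* Compute the Kaplan–Meier estimator $\widehat G$ and the weights $w_i=\delta_i/\max\{\widehat G(T_i^*),g_0\}$.

*Step 2.* For $M\le M^*$ and $L\in\mathcal L_M$, set
$$\widehat\Delta_M(L)=\max_{\mathcal Q}\sum_{B\in\mathcal Q}\left|\frac1n\sum_{i=1}^nw_i\,\mathbb 1_B(Y_i)\big(\mathbb 1\{T_i^*\le L(Y_i)\}-\alpha\big)\right|,$$
where $\mathcal Q$ ranges over $b(M)$-partitions.

*Step 3.* Minimize $\widehat\Delta_M(L)$ over $(M,L)$ and return the minimizing $L$.

To make the output measurable, we use only rational coefficients and rational values of $L$, and take the first minimizer in a fixed enumeration. A minimizer exists because the criterion takes finitely many values on a given sample.

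## 3 Main results

### 3.1 Conditional coverage of an endpoint

**Theorem 1 (Minimax conditional error).** *Fix $k\ge1$ and $\alpha\in(0,1)$, and let $n\to\infty$ with $q=q_n$. The following statements hold for every continuous convex $\psi$, with risks taken over $\mathcal P_q$.*

*(a) If $n/q^k\to0$, every sequence of rules calibrated at level $\alpha$ satisfies*
$$\liminf\mathcal R_\psi(\widehat L)\ge V_{\kappa^k}(\alpha).$$
*Without the calibration requirement, the lower bound is $\min_aV_{\kappa^k}(a)$. Both bounds remain true if the LMM is known and has independent markers, each of reliability $\kappa$, and if the rule is also given the random effects and uncensored event times of the $n$ training subjects.*

*(b) If $q^{k-1}/n\to0$, there is a sequence $\eta_n\to0$, not depending on $\psi$, for which Algorithm 1 is calibrated at level $\alpha$ and*
$$\limsup\mathcal R_\psi(\widehat L)\le V_{\kappa^k}(\alpha).$$

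For $q^{k-1}\ll n\ll q^k$, the asymptotic minimax risk among calibrated rules is therefore exactly $V_{\kappa^k}(\alpha)$. Among all rules it is $\min_aV_{\kappa^k}(a)$, attained by calibrating at a minimizing level. Neither value depends on the amount of censoring.

For squared loss, the usual formula for the bivariate normal distribution function gives
$$V_{\kappa^k}(\alpha)=\frac1{2\pi}\int_0^{\arcsin(\kappa^k)}\exp\left(-\frac{\Phi^{-1}(\alpha)^2}{1+\sin x}\right)dx.\tag{2}$$
Table 1 evaluates this limit for a 90% lower bound.

*Table 1. Limiting minimax root mean squared deviation of conditional coverage from 0.90, for calibrated rules and $\kappa=0.8$.*

| Sample size | $\kappa^k$ | Deviation |
|---|---|---|
| $1\ll n\ll q$ | 0.800 | 0.215 |
| $q\ll n\ll q^2$ | 0.640 | 0.179 |
| $q^2\ll n\ll q^3$ | 0.512 | 0.152 |

### 3.2 Total coverage of an interval

The errors of two endpoints can partly cancel. The next result shows that this does not change when conditional coverage is attainable.

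**Theorem 2 (Threshold for conditional coverage).** *Fix $\alpha\in(0,1)$. There are intervals $\widehat C=\widehat C(\mathcal D,Y)$ with*
$$\sup_{P\in\mathcal P_q}\mathrm E_P\left|\mathrm P(T\in\widehat C\mid\mathcal D,Y)-(1-\alpha)\right|\to0$$
*if and only if $\log q/\log n\to0$.*

## 4 Application to Penalized Regression Calibration

On a common schedule the predicted random effects are affine in $Y$. The endpoints of Carvisiglia et al. (2026), whether naive or calibrated, thus depend on the new history through one linear combination, the fitted Cox predictor.

**Proposition 3.** *Let $q\to\infty$, with $n$ arbitrary. There are laws $P_q\in\mathcal P_q$ with the following property. Suppose that $\widehat L$ depends on $Y$ only through $o(q)$ linear combinations, which may be chosen using $\mathcal D$, and that $\mathrm E_{P_q}c\to\alpha$. Then, for every continuous convex $\psi$,*
$$\liminf\mathrm E_{P_q}\psi(c)\ge V_{\kappa^2}(\alpha).$$

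When $n\gg q^2$, Algorithm 1 has asymptotic risk at most $V_{\kappa^3}(\alpha)$, which by (2) is strictly smaller for squared loss. No change of penalty, link function or calibrated inversion levels can close this gap for PRC.

## 5 Conclusions

Under Assumptions 1–3, the marginal guarantee for dynamic PIs can be upgraded to a conditional one exactly when the number of markers is subpolynomial in $n$. With polynomially many markers, a nonvanishing error remains. For each endpoint it is described by the single correlation $\kappa^k$, so multiplying the sample size by $q$ only multiplies this correlation by $\kappa$.

Several questions remain open. For $n$ of exact order $q^k$, Theorem 1 only places the risk between two adjacent steps. For the total coverage of two-sided PIs we found the threshold but not the sharp constant. The constants in Algorithm 1 come from a compactness argument, so we obtain neither a rate of convergence nor an efficient implementation, and we make no claim about interval length. Finally, the upper bound does not cover subject-specific visit times or baseline covariates.

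---

# Supplementary Material

## S1 Gaussian preliminaries

Let $\Psi$ be the set of convex 1-Lipschitz functions on $[0,1]$ that vanish at 0. It is compact in the supremum norm. Every continuous convex function is the uniform limit of its Bernstein polynomials, which are convex and Lipschitz. It therefore suffices to treat $\psi\in\Psi$.

### Canonical coordinates

Under Assumptions 1 and 2, canonical correlation analysis gives standard Gaussian vectors $U,Z\in\mathbb R^d$ such that:

- $Z$ is an invertible affine function of $Y$;
- the pairs $(U_j,Z_j)$ are independent and jointly Gaussian, with correlations $\rho_j\in[0,\sqrt\kappa]$;
- $T$ is independent of $Z$ given $U$.

If $u$ has rank less than $d$, we add independent coordinates to form $U$. If its rank is larger, the surplus coordinates are independent of $(U,Z)$ and are integrated out.

Put $\Gamma f(z)=\mathrm E[f(U)\mid Z=z]$. Then
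$$\mathrm P(T\le t\mid Y)=\Gamma f_t(Z),\qquad f_t(U)=\mathrm P(T\le t\mid U).\tag{3}$$
This conditional law has no atoms, since the law of $U$ given $Z$ is absolutely continuous with respect to the law of $U$.

The operator $\Gamma$ multiplies the Hermite polynomial with multi-index $a$ by $\prod_j\rho_j^{a_j}$. It thus preserves the $i$th chaos (the span of the Hermite polynomials of degree $i$) and has norm at most $\kappa^{i/2}$ there.

We use three standard facts (Janson, 1997, Chapters 2 and 5). Nelson's hypercontractive inequality gives $\|\Gamma f\|_2\le\|f\|_{1+\kappa}$. For Gaussian polynomials of bounded degree, every moment is bounded in terms of the $L^2$ norm, uniformly in the dimension. Polynomials in a Gaussian family are dense in $L^2$ of the $\sigma$-field it generates.

### The limiting risk

**Lemma 4.** *For $\psi\in\Psi$, the function $V_\lambda$ is convex and 1-Lipschitz on $[0,1]$.*

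*Proof.* By approximation, assume that $\psi$ is smooth. Put $z=\Phi^{-1}(a)$, $r=\sqrt\lambda$ and $s=\sqrt{1-\lambda}$. The normal density $\phi$ satisfies
$$\phi(x)\,\phi\{(z+rx)/s\}=\phi(z)\,\phi\{(x+rz)/s\}.$$
Differentiating under the integral and substituting $x=-rz+sx'$ gives
$$V_\lambda'(a)=\mathrm E\,\psi'\{\Phi(sz+r\xi)\}.$$
This is nondecreasing in $a$ and at most 1 in absolute value. Continuity at 0 and 1 follows by dominated convergence. ∎

The next lemma restates Borell's inequality as a convex ordering.

**Lemma 5.** *Let $X$ and $X'$ be jointly Gaussian countable families whose finite linear combinations have correlation at most $\sqrt\lambda$. If $g$ takes values in $[0,1]$ and $F=\mathrm E[g(X)\mid X']$, then $\mathrm E\psi(F)\le V_\lambda(\mathrm EF)$.*

*Proof.* By martingale convergence it suffices to treat finite families. In canonical coordinates, padded if necessary, they consist of independent standard pairs with correlations at most $\sqrt\lambda$. Lowering a correlation amounts to adding independent noise to $X'$, which cannot increase $\mathrm E\psi(F)$, by Jensen's inequality. So assume that all the correlations equal $\sqrt\lambda$.

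Borell's inequality states that, for $[0,1]$-valued $g$ and $h$, the expectation $\mathrm E[g(X)h(X')]$ is at most its value for indicators of nested half-spaces with the same means (Borell, 1985; Mossel and Neeman, 2015). Take $h=\mathbb 1\{F>t\}$, $a=\mathrm EF$, and an event $B=\{\xi>x\}$ of probability $\mathrm Eh$. Then
$$\mathrm E(F-t)_+\le\mathrm E[(W_{a,\lambda}-t)\mathbb 1_B]\le\mathrm E(W_{a,\lambda}-t)_+.$$
This holds for every $t$, and $F$ and $W_{a,\lambda}$ have the same mean. The claim follows for every convex $\psi$. ∎

## S2 Lower bounds

Fix an LMM with independent markers, each of reliability $\kappa$, and any censoring law allowed by Assumption 3. In this section $U,Z\in\mathbb R^q$ collect the leading canonical pair of each marker. Given $Y$, the coordinates $U_s$ are independent $\mathcal N(\sqrt\kappa Z_s,1-\kappa)$.

We take
$$T=\ell+(\tau-\ell)\Phi(X),\tag{4}$$
where $X$ is a nonconstant polynomial in $U$. Then Assumption 2 holds, and intervals for $T$ correspond to intervals for $X$.

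### A least favourable prior

Choose disjoint groups of markers $I_1,\ldots,I_k$, each of size $h=\lfloor q/k\rfloor$. Define
$$\varphi(U)=h^{-k/2}\,U_{I_1}\otimes\cdots\otimes U_{I_k}\in\mathbb R^{h^k},\qquad X=\langle\theta,\varphi(U)\rangle.$$
The parameter $\theta\sim\mathcal N(0,I)$ is common to all subjects and independent of their random effects, errors and censoring times. Until the proof of Proposition 3, expectations include the average over $\theta$.

Let $\mathcal F$ be generated by $\mathcal D$, the new history $Y$, and the random effects and event times of the training subjects. Put $\lambda=\kappa^k$. For an interval $J$ and a standard normal $\xi'$ independent of $\xi$, define
$$v_\psi(J)=\mathrm E\,\psi\Big\{\mathrm P\big(-\sqrt\lambda\,\xi+\sqrt{1-\lambda}\,\xi'\in J\mid\xi\big)\Big\}.$$

**Lemma 6.** *Suppose that $n/q^k\to0$. Let $\widehat J$ be any $\mathcal F$-measurable interval, and put $\pi=\mathrm P(X\in\widehat J\mid\mathcal F,\theta)$. Then, for every continuous $\psi$,*
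$$\mathrm E\psi(\pi)-\mathrm Ev_\psi(\widehat J)\to0.$$

*Proof.* By the Weierstrass theorem it suffices to take $\psi(x)=x^R$ with $R\ge1$. Draw $U^{(1)},\ldots,U^{(R)}$ independently from the law of $U$ given $Y$. Set $\varphi_r=\varphi(U^{(r)})$ and $X_r=\langle\theta,\varphi_r\rangle$. Then
$$\mathrm E\pi^R=\mathrm P(X_1,\ldots,X_R\in\widehat J).$$

Let $\Pi$ be the orthogonal projection on the span of the $n$ training values of $\varphi$. Given $\mathcal F$ and the replicates, $\theta$ has law $\mathcal N(\Pi\theta,I-\Pi)$. Hence $(X_r)$ is conditionally Gaussian, with means $\langle\theta,\Pi\varphi_r\rangle$ and covariances $\langle\varphi_r,(I-\Pi)\varphi_{r'}\rangle$.

The variables $\theta$, $\Pi$ and $\varphi_r$ are independent, and $\mathrm E\varphi_r\varphi_r^\top=h^{-k}I$. Therefore
$$\mathrm E\langle\theta,\Pi\varphi_r\rangle^2=\mathrm E\|\Pi\varphi_r\|^2\le n/h^k\to0.$$
For $r\ne r'$ we have $\mathrm EU_s^{(r)}U_s^{(r')}=\kappa$. By the law of large numbers,
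$$\langle\varphi_r,\varphi_{r'}\rangle=\prod_{j=1}^k\frac1h\sum_{s\in I_j}U_s^{(r)}U_s^{(r')}\ \xrightarrow{P}\ \lambda+(1-\lambda)\mathbb 1\{r=r'\}.$$

The limiting covariance is nonsingular. So the total variation distance between the conditional law of $(X_r)$ and the law of $(-\sqrt\lambda\,\xi+\sqrt{1-\lambda}\,\xi_r')_{r\le R}$, with independent standard normal $\xi_r'$, tends to zero in mean. The latter law gives $J^R$ probability $v_\psi(J)$ for every $J$, which proves the claim. ∎

*Proof of Theorem 1(a).* The event $\{T\le\widehat L\}$ equals $\{X\le\widehat x\}$ for an $\mathcal F$-measurable $\widehat x\in[-\infty,\infty]$. Put $\widehat a=\Phi(\widehat x)$. Lemmas 6 and 4 give
$$\mathrm E\psi(c)=\mathrm EV_\lambda(\widehat a)+o(1)\ge V_\lambda(\mathrm E\widehat a)+o(1).$$
This is at least $\min_aV_\lambda(a)+o(1)$. Lemma 6 with $\psi(x)=x$ gives $\mathrm E\widehat a=\mathrm Ec+o(1)$, which tends to $\alpha$ for a calibrated rule. The supremum over $\theta\neq0$ is at least the average over $\theta$, so both bounds follow. ∎

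### Rules based on linear predictors

*Proof of Proposition 3.* Let $P_q$ be given by (4) with $X=(\|U\|^2-q)/\sqrt{2q}$. Write $U=\sqrt\kappa Z+\sqrt{1-\kappa}\,e$, where $e$ is standard Gaussian and independent of $Y$. Then
$$X=\kappa\,\frac{\|Z\|^2-q}{\sqrt{2q}}+\frac{2\sqrt{\kappa(1-\kappa)}\langle Z,e\rangle+(1-\kappa)(\|e\|^2-q)}{\sqrt{2q}}.$$
Rotate $Z$ onto the first axis and use $\|Z\|^2/q\to1$. This shows that the conditional distribution function of the second term given $Y$ converges uniformly, in probability, to that of a centred normal law with variance $2\kappa(1-\kappa)+(1-\kappa)^2=1-\kappa^2$.

Write $Y$ as an affine function of $(Z,Z')$, with $Z'$ independent of $Z$. The cutoff $\widehat x$ corresponding to $\widehat L$ is a function of $(\mathcal D,Z',\Pi Z)$, where $\Pi$ is a $\mathcal D$-measurable projection. We may take its rank to be a deterministic $r=o(q)$.

Now $\|\Pi Z\|^2-r=o_P(\sqrt q)$. The variable
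$$\xi_q=\{\|(I-\Pi)Z\|^2-(q-r)\}/\sqrt{2q}$$
is independent of $\widehat x$ and converges in law to $\mathcal N(0,1)$. Thus
$$c=\Phi\{(\widehat x-\kappa\xi_q)/\sqrt{1-\kappa^2}\}+o_P(1).$$
The main term is a bounded Lipschitz function of $\xi_q$, uniformly in $\widehat x$. Hence $\mathrm E\psi(c)=\mathrm EV_{\kappa^2}(\Phi(\widehat x))+o(1)$ for every $\psi\in\Psi$, including $\psi(x)=x$. Jensen's inequality concludes the proof as before. ∎

## S3 A conditional Borell inequality

Lemma 5 applied directly to (3) gives correlation $\kappa$. The next result improves $\kappa$ to $\kappa^k$ after conditioning on a bounded number of polynomials of degree less than $k$. Partitions and their cells are regarded as events for $Z$. In this section and the next, $V=V_{\kappa^k}$.

**Proposition 7.** *For all $M\ge0$ and $\epsilon>0$ there is an integer $M'=M'(M,\epsilon)$, otherwise depending only on $k$ and $\kappa$, with the following property. Take any $d$, any $\rho\in[0,\sqrt\kappa]^d$, any measurable $f:\mathbb R^d\to[0,1]$ and any $\psi\in\Psi$, and put $F=\Gamma f(Z)$. For every cell $A$ of an $M$-partition $\mathcal Q$, there is an $M'$-partition $\mathcal Q'$ refining $\mathcal Q$ such that*
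$$\mathrm E[\mathbb 1_A\psi(F)]\le\mathrm E\big[\mathbb 1_AV(\mathrm E[F\mid\mathcal Q'])\big]+\epsilon.\tag{5}$$

*Proof.* Suppose not. For every integer $\nu\ge M$, take a counterexample $(d_\nu,\rho_\nu,f_\nu,\psi_\nu,\mathcal Q_\nu,A_\nu)$ to the choice $M'=\nu$. All limits in $\nu$ are along a fixed nonprincipal ultrafilter. By compactness, $\psi_\nu\to\psi$ uniformly for some $\psi\in\Psi$.

*Step 1: a limit space.* Let $\mathcal A_i$ be the space of $L^2$-bounded sequences $p=(p_\nu)$ with $p_\nu$ in the $i$th chaos of $\mathbb R^{d_\nu}$. Give it the inner product $\langle p,p'\rangle=\lim\langle p_\nu,p'_\nu\rangle$ and identify sequences at distance zero. As an ultraproduct of Hilbert spaces, it is a Hilbert space. The algebraic direct sum $\mathcal A=\bigoplus_{i\ge0}\mathcal A_i$ is closed under termwise multiplication, by the moment bounds of Section S1. The operator $\Gamma$ acts on it termwise.

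Consider the variables $f_\nu(U)$, $F_\nu$, and $p_\nu(U),p_\nu(Z)$ for $p\in\mathcal A$. Their finite-dimensional laws are tight, and the limits are consistent. Kolmogorov's theorem gives limit variables $f^*$, $F^*$, $p^U$, $p^Z$ on one probability space. Polynomial identities are preserved, and all mixed moments converge. In particular,
$$\mathrm E[p^Up'^U]=\mathrm E[p^Zp'^Z]=\langle p,p'\rangle,\qquad\mathrm E[p^Up'^Z]=\langle\Gamma p,p'\rangle.\tag{6}$$
We complete all $\sigma$-fields on this space.

*Step 2: Gaussian generators.* Let $\pi_i$ denote projection on the $i$th chaos. For $i\ge1$, let $\mathcal B_i$ be the orthogonal complement in $\mathcal A_i$ of
$$\{\pi_i(p'p''):\ p'\in\mathcal A_h,\ p''\in\mathcal A_{i-h},\ 0<h<i\},$$
and put $\mathcal B=\bigcup_i\mathcal B_i$. We claim that the family $(p^U,p^Z)_{p\in\mathcal B}$ is jointly Gaussian.

We use the following theorem (Nualart and Peccati, 2005; Peccati and Tudor, 2005). Consider a sequence of finite vectors of multiple Wiener integrals of fixed orders, with convergent covariances. If, for each component $I_i(t_\nu)$, the contractions $t_\nu\otimes_ht_\nu$ tend to zero in norm for all $0<h<i$, then the vectors converge in law to a centred Gaussian vector.

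For $p\in\mathcal B_i$, write $p_\nu=I_i(t_\nu)$ with $t_\nu$ a symmetric tensor. View $t_\nu$ as a $d_\nu^h\times d_\nu^{i-h}$ matrix. Its leading unit singular vectors $a_\nu,b_\nu$ can be taken to be symmetric tensors. By the product formula for multiple integrals and the definition of $\mathcal B_i$,
$$i!\,\|t_\nu\|_{\rm op}=\mathrm E[p_\nu\,I_h(a_\nu)\,I_{i-h}(b_\nu)]\to0.$$
Hence $\|t_\nu\otimes_ht_\nu\|\le\|t_\nu\|_{\rm op}\|t_\nu\|\to0$.

Both $p_\nu(U)$ and $p_\nu(Z)$ are multiple integrals over the Gaussian vector $(U,Z)$, with kernels that are isometric images of $t_\nu$. For finitely many $p$, choose an ordinary subsequence along which the joint laws, covariances and contraction norms approach their ultrafilter limits. The theorem then proves the claim.

*Step 3: identification of $F^*$.* For $p\in\mathcal A_i$, the variable $p^U$ is measurable with respect to $\{p'^U:p'\in\mathcal B_1\cup\cdots\cup\mathcal B_i\}$. This follows by induction on $i$. Indeed, $\pi_i(p'p'')$ equals $p'p''$ minus terms of lower degree, these elements and $\mathcal B_i$ span a dense subspace of $\mathcal A_i$, and $p\mapsto p^U$ is an isometry. The same holds for $Z$.

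Let $\mathcal G^U=\sigma(p^U:p\in\mathcal B)$, and define $\mathcal G^Z$ likewise. The space $\{p^U:p\in\mathcal A\}$ contains all polynomials in the Gaussian generators, so it is a dense subspace of $L^2(\mathcal G^U)$. The same holds for $Z$.

Put $f_{[i]}=(\pi_if_\nu)\in\mathcal A_i$. For $p\in\mathcal A_i$ we have $\mathrm E[f^*p^U]=\langle f_{[i]},p\rangle$. Therefore
$$g:=\mathrm E[f^*\mid\mathcal G^U]=\sum_{i\ge0}f_{[i]}^U,\qquad0\le g\le1.$$
The components of $F_\nu$ of degree above $j$ have total norm at most $\kappa^{j/2}$, uniformly in $\nu$. So $F^*=\sum_i(\Gamma f_{[i]})^Z$, which is $\mathcal G^Z$-measurable. By (6), $\mathrm E[gp^Z]=\mathrm E[F^*p^Z]$ for every $p\in\mathcal A$. Thus
$$F^*=\mathrm E[g\mid\mathcal G^Z].$$

*Step 4: conditioning on low degrees.* Scale the $M$ polynomials defining $\mathcal Q_\nu$ to have unit norm, using the constant $-1$ for any that is zero or absent. They define elements $p_1,\ldots,p_M\in\mathcal A$ of degree less than $k$. The sign pattern defining $A_\nu$ is constant on a set in the ultrafilter. Let $A^*$ be the event that $p_1^Z,\ldots,p_M^Z$ have this pattern.

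Countably many generators suffice to determine $g$, $F^*$ and the $p_j^Z$, and the last of these need only generators of degree less than $k$. Split this countable family into $(U^-,Z^-)$, of degree less than $k$, and $(U^+,Z^+)$, of degree at least $k$.

By Step 2 and (6), these two pairs are independent. Linear combinations of $U^+$ and of $Z^+$ have correlation at most $\kappa^{k/2}$. Define
$$\bar g(z,u^+)=\mathrm E[g(U^-,u^+)\mid Z^-=z].$$
Then $F^*$ equals $\mathrm E[\bar g(z,U^+)\mid Z^+]$ evaluated at $z=Z^-$. Lemma 5, applied for each $z$, gives
$$\mathrm E[\psi(F^*)\mid Z^-]\le V(\mathrm E[F^*\mid Z^-]).$$
Since $A^*$ is determined by $Z^-$,
$$\mathrm E[\mathbb 1_{A^*}\psi(F^*)]\le\mathrm E\big[\mathbb 1_{A^*}V(\mathrm E[F^*\mid Z^-])\big].\tag{7}$$

*Step 5: return to finite dimension.* By martingale convergence, choose finitely many events $\{p^Z>x\}$, with $p^Z$ a nonzero member of $Z^-$, such that the partition $\mathcal Q^*$ generated by them and by the events $\{p_j^Z>0\}$ satisfies
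$$\mathrm E\big|\mathrm E[F^*\mid\mathcal Q^*]-\mathrm E[F^*\mid Z^-]\big|<\epsilon/2.$$
By Lemma 4, inequality (7) holds with $\mathcal Q^*$ in place of $Z^-$, up to an error $\epsilon/2$.

All these events have boundaries of probability zero. For the generators this follows from normality. For $p_j^Z$ it follows from the inequality of Carbery and Wright (2001): a Gaussian polynomial $p$ of unit norm and degree at most $k$ satisfies $\mathrm P(|p|\le t)\le C_kt^{1/k}$ in every dimension.

The corresponding sets $\{p_\nu>x\}$ and $\{p_{j,\nu}>0\}$ generate an $M''$-partition $\mathcal Q'_\nu$ refining $\mathcal Q_\nu$, with $M''$ independent of $\nu$. The probability of each cell, and the integrals of $F_\nu$ and $\psi_\nu(F_\nu)$ over it, converge to their counterparts for $\mathcal Q^*$. Cells of vanishing probability contribute nothing, because $V$ is bounded.

Hence (5) holds for the $\nu$th counterexample, with partition $\mathcal Q'_\nu$, for all $\nu$ in a set of the ultrafilter. This set contains some $\nu>M''$, a contradiction. ∎

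## S4 Asymptotic optimality of the algorithm

By affine invariance we may work with $Z$ in place of $Y$. Fix $\eta>0$ and define
$$b(M)=2^M\,M'(M,2^{-M}\eta).$$
For a nonrandom $L\in\mathcal L_M$, write $c_L=\mathrm P(T\le L(Y)\mid Y)$. The population version of the criterion in Algorithm 1 is
$$\Delta_M(L)=\sup_{\mathcal Q'}\mathrm E\big|\mathrm E[c_L\mid\mathcal Q']-\alpha\big|,$$
where $\mathcal Q'$ ranges over $b(M)$-partitions.

### A small criterion implies a small risk

**Lemma 8.** *For all $P\in\mathcal P_q$, $L\in\mathcal L_M$ and $\psi\in\Psi$,*
$$|\mathrm Ec_L-\alpha|\le\Delta_M(L),\qquad\mathrm E\psi(c_L)\le V(\alpha)+\Delta_M(L)+\eta.$$

*Proof.* The first inequality follows from the trivial partition.

For the second, let $A$ be one of the at most $2^M$ cells of the partition defining $L$, and let $t$ be the value of $L$ on $A$. By (3), $c_L=\Gamma f_t(Z)$ on $A$. Proposition 7 and Lemma 4 give a refinement $\mathcal Q'_A$ with
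$$\mathrm E[\mathbb 1_A\psi(c_L)]\le\mathrm P(A)V(\alpha)+\mathrm E\big[\mathbb 1_A|\mathrm E[c_L\mid\mathcal Q'_A]-\alpha|\big]+2^{-M}\eta.$$
The common refinement of all the $\mathcal Q'_A$ is a $b(M)$-partition. By Jensen's inequality, replacing $\mathcal Q'_A$ with it cannot decrease the middle term. Summing over $A$ proves the claim. ∎

### An endpoint with a small criterion exists

**Lemma 9.** *There is an integer $M^*$, depending only on $\eta$, $k$ and $\kappa$, such that for every $P\in\mathcal P_q$ there are $M\le M^*$ and $L\in\mathcal L_M$ with $\Delta_M(L)\le\eta$.*

*Proof.* Choose an integer $J$ with $J^{1-2/(1+\kappa)}\le\eta^2/4$, which is possible because $\kappa<1$. Choose $\ell=t_0<\cdots<t_J=\tau$ so that each event $E_j=\{t_{j-1}<T\le t_j\}$ has probability $1/J$.

The function $\mathrm P(E_j\mid U)$ takes values in $[0,1]$ and has mean $1/J$. By Jensen's inequality and hypercontractivity, every partition $\mathcal Q$ of the history space satisfies
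$$\mathrm E\max_j\mathrm P(E_j\mid\mathcal Q)\le\Big\{\sum_j\mathrm E\big[\mathrm P(E_j\mid Z)^2\big]\Big\}^{1/2}\le\big(J\cdot J^{-2/(1+\kappa)}\big)^{1/2}\le\frac\eta2.\tag{8}$$
Put $H_{\mathcal Q}(t)=\mathrm P(T\le t\mid\mathcal Q)$ and $\mathcal E(\mathcal Q)=\sum_{j=1}^J\mathrm E[H_{\mathcal Q}(t_j)^2]\in[0,J]$.

Start with $M=0$ and the trivial partition. Given an $M$-partition $\mathcal Q$, let $L$ be an $\alpha$-quantile of $T$ on each cell, so that $H_{\mathcal Q}(L)=\alpha$ almost surely. If $\Delta_M(L)\le\eta$, stop.

Otherwise, take a $b(M)$-partition witnessing $\Delta_M(L)>\eta$, and let $\mathcal Q''$ be its common refinement with $\mathcal Q$. Monotonicity in $t$, inequality (8) and orthogonality of martingale increments give
$$\begin{aligned}
\eta&<\mathrm E|H_{\mathcal Q''}(L)-H_{\mathcal Q}(L)|\\
&\le\mathrm E\max_j|H_{\mathcal Q''}(t_j)-H_{\mathcal Q}(t_j)|+\eta/2\\
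&\le\{\mathcal E(\mathcal Q'')-\mathcal E(\mathcal Q)\}^{1/2}+\eta/2.
\end{aligned}$$
Replace $(\mathcal Q,M)$ by $(\mathcal Q'',M+b(M))$ and repeat.

Each repetition raises $\mathcal E$ by more than $\eta^2/4$, so there are at most $\lceil4J/\eta^2\rceil$ of them. Let $M^*$ be the result of applying $M\mapsto M+b(M)$ that many times to 0. ∎

Restricting to rational coefficients and values changes neither the supremum defining $\Delta_M$ nor its infimum over $\mathcal L_M$. This is because nonzero polynomials vanish with probability zero and $T$ is continuous.

### Estimation of the criterion under censoring

**Lemma 10.** *Let $e_n$ be the supremum of $|\widehat\Delta_M(L)-\Delta_M(L)|$ over the pairs $(M,L)$ searched by Algorithm 1. If $\eta$ is fixed and $q^{k-1}/n\to0$, then $\sup_{P\in\mathcal P_q}\mathrm Ee_n\to0$.*

*Proof.* First use the oracle weights $w_i^\circ=\delta_i/G(T_i^*)\le1/g_0$. By Assumption 3, $\mathrm E[w_i^\circ\chi(Y_i,T_i^*)]=\mathrm E\chi(Y,T)$ for bounded $\chi$. Both criteria are suprema of means of the functions
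$$\chi(y,t)=h(y)\big(\mathbb 1\{t\le L(y)\}-\alpha\big),$$
where $h$ takes values $\pm1$ and is constant on the cells of a $b(M)$-partition.

Polynomials of degree less than $k$ form a space of dimension $D=\binom{d+k-1}{k-1}=o(n)$. By Sauer's lemma, their positivity sets cut $n\ge D$ points in at most $(en/D)^D$ ways. Each $\chi$ is specified by a bounded number of such sets, time cutoffs and signs. The logarithm of the number of distinct restrictions of $\chi$ to $n$ points is therefore
$$O\{D\log(en/D)+\log n\}=o(n).$$
Symmetrization and the maximal inequality for a finite class of bounded functions show that the expected uniform error with oracle weights tends to zero, uniformly in $P$.

Replacing $w_i^\circ$ by $w_i$ changes each empirical mean by at most $n^{-1}\sum_i|w_i-w_i^\circ|$. Let $S$ be the marginal survival function of $T$. The inequality of Bitouzé et al. (1999), with the roles of $T$ and $C$ exchanged, states that
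$$\mathrm P\Big(\sqrt n\sup_tS(t)|\widehat G(t)-G(t)|>x\Big)\le2.5\,e^{-2x^2+C_0x}$$
for an absolute constant $C_0$. Ties between event and censoring times have probability zero, so the exchange is legitimate.

Separating the subjects according to whether $S(T_i)\ge n^{-1/4}$ gives
$$\frac1n\sum_i|w_i-w_i^\circ|\le\frac{n^{1/4}}{g_0^2}\sup_tS(t)|\widehat G(t)-G(t)|+\frac1{ng_0}\sum_i\mathbb 1\{S(T_i)<n^{-1/4}\}.$$
Since $S(T_i)$ is uniform, the right side has mean $O(n^{-1/4})$, uniformly in $P$. ∎

### Final coverage results

*Proof of Theorem 1(b).* By Lemma 9, the selected pair satisfies $\Delta_{\widehat M}(\widehat L)\le\eta+2e_n$. Apply Lemma 8 conditionally on $\mathcal D$. For all $P\in\mathcal P_q$ and $\psi\in\Psi$,
$$|\mathrm Ec-\alpha|\le\eta+2\mathrm Ee_n,\qquad\mathrm E\psi(c)\le V(\alpha)+2\eta+2\mathrm Ee_n.$$
By Lemma 10, there are integers $n_1<n_2<\cdots$ such that $\sup_P\mathrm Ee_n\le1/j$ when $\eta=1/j$ and $n\ge n_j$. Taking $\eta_n=1/j$ for $n_j\le n<n_{j+1}$ proves the result. ∎

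*Proof of Theorem 2.* Suppose that $\log q/\log n\to0$. Then Theorem 1(b) applies for every fixed $k$, and $\mathrm E|W_{a,\kappa^k}-a|\to0$ as $k\to\infty$. Let $k$ increase slowly enough with $n$. We obtain endpoints whose conditional errors converge in mean to $\alpha/2$ and $1-\alpha/2$, uniformly over $\mathcal P_q$. The interval between them, taken empty if they cross, has the required coverage.

Otherwise, $q\ge n^\gamma$ along a subsequence for some $\gamma>0$. For any integer $k>1/\gamma$, we have $n/q^k\to0$ along it. Lemma 6 with $\psi(x)=|x-1+\alpha|$ bounds the worst-case error from below by $\inf_Jv_\psi(J)-o(1)$.

For every interval $J$, the conditional probability in the definition of $v_\psi(J)$ is continuous in $\xi$ and tends to 0 or 1 as $\xi\to\infty$. Hence $v_\psi(J)>0$. Moreover, $v_\psi$ is continuous in the endpoints of $J$, which range over the compact set $\{-\infty\le s\le t\le\infty\}$. The infimum is therefore positive. ∎
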